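\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newcommand*{\qed}{\hfill\ensuremath{\square}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assum}[theorem]{Assumption}
\newcommand{\nr}[1]{\Vert #1\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Constant and Varying Delays in the Inertia-Cancelling Boundary Control of a Nonhomogeneous Flexible Wing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note studies a control law of Lhachemi, Saussi\'e, and Zhu that uses tip accelerations to cancel exactly the inertia of a store carried by a wing with Kelvin-Voigt damping. We ask what happens when the command reaches the flaps late. The coefficients are only bounded and measurable, the structural ones being bounded away from zero. If the undelayed loop is exponentially stable, then under every sufficiently small constant delay $\tau$ the wing obeys an input-to-state stability estimate with a gain independent of $\tau$. However, its worst-case decay in the energy norm drops from exponential to the exact order $\tau/t$. In contrast, for every such wing and all gains, the loop is made exponentially unstable by some analytic periodic delays of arbitrarily small size, relative variation, and derivative. Fast sampling with a latency slightly below two periods has the same effect. Finally, if the undelayed loop is exponentially stable, a fast first-order lag restores exponential stability for all measurable delays up to a fixed fraction of its time constant.
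\end{abstract}

\begin{IEEEkeywords}
Distributed parameter systems, Flexible structures, Neutral delay systems, Input-to-state stability.
\end{IEEEkeywords}

\section{Introduction}
Tip control of wings described by coupled beam and string equations has been studied by semigroup and Lyapunov methods. A homogeneous wing carrying a store is stabilized in~\cite{LSZ1} by proportional-derivative feedback. For the nonhomogeneous wing, the law of~\cite{LSZ2} also feeds back the tip accelerations, so that the inertia of the store disappears from the closed loop. Under constraints on the physical parameters, this yields exponential stability and a bound in terms of the input disturbance and its derivative. Input-to-state stability (ISS) estimates without that derivative were later obtained for constant coefficients in~\cite{Zheng}, and a damped beam with a state delay is treated in~\cite{LS}.

The cancellation in~\cite{LSZ2} is instantaneous. A tip force produces an immediate acceleration, from which the controller computes the same force again. The loop gain therefore tends to the identity at high frequency, and it is natural to ask whether the design survives a delay. Small delays can destabilize boundary feedback~\cite{Datko}. The general criteria of~\cite{LRW} distinguish high-frequency gains of spectral radius below one from those above one, and the present loop lies on the border. With a constant delay it becomes a neutral system of critical type. For such systems, $H_\infty$ and bounded-input bounded-output stability have been studied in~\cite{PB,BFP,NBF,AP}, for fixed delays and explicit quotients of ordinary or fractional quasi-polynomials. Those results do not cover the wing, whose transfer matrix comes from coupled equations with measurable coefficients. They also do not address the singular limit of a vanishing delay, or delays that vary.

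This note makes three contributions, for the model and the exact cancellation of~\cite{LSZ2}. The first and third assume that the undelayed loop is stable.
\begin{enumerate}
\item For small constant delays $\tau$, common to both inputs, we prove an ISS estimate for the wing that is uniform in $\tau$. Its transient term is $e^{-\lambda t}+\tau/(1+t)$, and the order $\tau/t$ is sharp (Theorem~\ref{th:const}).
\item For every wing and all gains, we construct arbitrarily small, almost constant delays that cause exponential growth. The rate is of order $h^{-3/4}$ for a delay close to $2h$, so faster hardware makes it worse (Theorem~\ref{th:jitter}).
\item A first-order lag with small time constant $T$ gives exponential ISS for all measurable delays up to a fixed fraction of $T$ (Theorem~\ref{th:lag}).
\end{enumerate}

Several ideas are borrowed. Expansion in powers of the delay operator is used in~\cite{AP}. It is known that a varying delay can destabilize a system whose frozen versions are stable~\cite{Louisell}, and the plateaus exploited in our construction are those of~\cite{MOR}. Filtering is an established remedy for fragile cancellations~\cite{MBA}, and the small-gain treatment of varying delays follows~\cite{KL}. The main additional ingredient is a two-sided estimate of the inertia that the wing presents to its tip, which needs no regularity of the coefficients.

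Section~\ref{sec:not} fixes the notation and Section~\ref{sec:model} states the problem. Section~\ref{sec:wp} derives the transfer functions and well-posedness. The three results are proved in Section~\ref{sec:stab}, and Section~\ref{sec:concl} concludes.

\section{Notations and Preliminaries}\label{sec:not}
Spaces are complexified, and forms are linear in their first argument. The canonical basis of $\mathbb{C}^2$ is $(e_1,e_2)$. The positive constants $c,C$ depend only on the wing and the gains, unless a subscript indicates otherwise, and $A\asymp B$ means $cB\le A\le CB$. A hat denotes the Laplace transform. Its variable is $s$, and we always write $r=|s|$.

For $R\ge1$ and $0<\delta<\pi/4$, to be chosen later, set $\lambda=R\sin\delta$ and
\begin{align*}
\Sigma&=\{s: r\ge R,\ |\arg s|\le\pi/2+\delta\},\\
\Omega&=\{s: r\le R,\ \re s\ge-\lambda\}.
\end{align*}
The boundary $\Gamma$ of $\Sigma$, oriented upward, consists of an arc and two rays. Replacing the arc by its chord, which lies on $\re s=-\lambda$, gives a contour $\Gamma_-$. The region between the two contours is $\Omega$. For $t>0$ we write
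\[
\check\Phi(t)=\Phi^\vee(t)=\frac1{2\pi i}\int_\Gamma e^{st}\Phi(s)\,\dd s .
\]
This vanishes when $\Phi$ is constant. The following lemma is standard, see~\cite[Sec.~2.6]{ABHN}. Its first bound is obtained by moving the arc to the radius $R/t$.

\begin{lemma}\label{lem:inv}
Let $\Phi$ be holomorphic near $\Sigma$, with $\nr{\Phi}\le r^{-\beta}$ on $\Sigma$ for some $\beta\in\mathbb{R}$. Then $\nr{\check\Phi(t)}\le C_\beta t^{\beta-1}$ for $t\le1$, and $\nr{\check\Phi(t)}\le C_\beta e^{Rt}$ for $t\ge1$. If $\beta>0$, the Laplace transform of $\check\Phi$ is $\Phi$ on $\re s>R$.
\end{lemma}

We also use the scaling identity, for $\nu,\beta,n>0$,
\begin{equation}\label{eq:gamma}
\int_0^\infty e^{-cnr^{-\nu}}r^{-1-\beta}\,\dd r=C_{\nu,\beta}\,n^{-\beta/\nu}.
\end{equation}

\section{Problem Formulation and Delayed Control Law}\label{sec:model}

\subsection{Wing model}
The bending $\omega$ and the twist $\phi$ obey, for $0<y<l$,
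\begin{align*}
\rho\,\omega_{tt}+\mathsf m_{yy}&=\rho(\alpha_\omega\phi+\beta_\omega\phi_t+\gamma_\omega\omega_t),\\
I_w\phi_{tt}-\mathsf n_y&=I_w(\alpha_\phi\phi+\beta_\phi\phi_t+\gamma_\phi\omega_t),
\end{align*}
where $\mathsf m=EI(\omega_{yy}+\eta_\omega\omega_{tyy})$ and $\mathsf n=GJ(\phi_y+\eta_\phi\phi_{ty})$. At $y=0$ we have $\omega=\omega_y=\phi=0$. At $y=l$,
\[
\mathsf m=0,\quad m_s\omega_{tt}=L_{\rm tip}+\mathsf m_y,\quad J_s\phi_{tt}=M_{\rm tip}-\mathsf n .
\]
As in~\cite{LSZ2}, all coefficients belong to $L^\infty(0,l)$, the functions $\rho,I_w,EI,GJ,\eta_\omega,\eta_\phi$ have positive essential infima, and $m_s,J_s>0$. These hypotheses hold throughout. The law of~\cite{LSZ2} is
\begin{align*}
L_{\rm tip}&=[m_s\omega_{tt}-k_1(\omega_t+\epsilon_1\omega)](l,\cdot)+u_1,\\
M_{\rm tip}&=[J_s\phi_{tt}-k_2(\phi_t+\epsilon_2\phi)](l,\cdot)+u_2,
\end{align*}
with gains $k_j\ge0$, $\epsilon_j>0$, and disturbances $u_j$.

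\subsection{Abstract form}
Let $H=L^2(0,l)^2$, with the weights $\rho$ and $I_w$. Let $V$ consist of the pairs $p=(f,g)\in H^2(0,l)\times H^1(0,l)$ with $f(0)=f'(0)=g(0)=0$. Define Hermitian forms by
\begin{align*}
a(p,p)&=\nr p_V^2=\int_0^l \left(EI|f''|^2+GJ|g'|^2\right)\dd y,\\
d(p,p)&=\int_0^l\left(\eta_\omega EI|f''|^2+\eta_\phi GJ|g'|^2\right)\dd y .
\end{align*}
Set $\gamma p=(\sqrt{m_s}f(l),\sqrt{J_s}g(l))$, $q=(\omega,\phi)$, $v=\gamma\dot q$, and $F=(L_{\rm tip}/\sqrt{m_s},M_{\rm tip}/\sqrt{J_s})$. The aerodynamic terms have the form $N_0q+N_1\dot q$ with $N_0,N_1\in\mathcal L(H)$. The model reads, for all $p\in V$,
\begin{multline}\label{eq:plant}
\frac{\dd}{\dd t}\big[\ip{\dot q}{p}_H+\ip{v}{\gamma p}\big]+d(\dot q,p)+a(q,p)\\
=\ip{N_0q+N_1\dot q}{p}_H+\ip{F}{\gamma p}.
\end{multline}
The state of the wing is $X=(q,\dot q)\in\mathcal H=V\times H$, and $\nr X^2/2$ is the energy used in~\cite{LSZ2}. Adding the store gives $Z=(X,v)\in\mathcal Z=\mathcal H\times\mathbb C^2$, with initial value $Z_0=(q_0,q_1,v_0)$.

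The controller computes
\[
Y=\dot v-K_1v-K_0\gamma q,
\]
where $K_1=\operatorname{diag}(k_1/m_s,k_2/J_s)$ and $K_0=K_1\operatorname{diag}(\epsilon_1,\epsilon_2)$. With $U=(u_1/\sqrt{m_s},u_2/\sqrt{J_s})$, the law of~\cite{LSZ2} is $F=Y+U$. We study instead
\begin{equation}\label{eq:loop}
F(t)=Y(t-\tau(t))+U(t).
\end{equation}
In initial value problems we set $Y=0$ for $t<0$. Any other initial content of the delay line can be included in $U$.

The undelayed loop is associated with the form
\begin{align*}
\mathfrak a_s(w,p)={}&\ip{(s^2-sN_1-N_0)w}{p}_H+s\,d(w,p)\\
&+a(w,p)+\ip{(sK_1+K_0)\gamma w}{\gamma p}.
\end{align*}

\begin{assum}\label{as}
If $\re s\ge0$, $w\in V$, and $\mathfrak a_s(w,\cdot)=0$, then $w=0$.
\end{assum}

A nonzero $w$ would give a solution $e^{st}w$ of the undelayed loop. The assumption therefore holds whenever that loop is exponentially stable, in particular under the hypotheses of~\cite[Th.~V.2]{LSZ2}.

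\section{Well-Posedness Assessment}\label{sec:wp}
The map $p\mapsto(p,\gamma p)$ embeds $V$ densely in $H\times\mathbb C^2$, and $d$ is coercive on $V$. By the variational theory of second-order equations~\cite[Ch.~XVIII]{DL} and the energy inequality, for $Z_0\in\mathcal Z$ and $F\in L^1_{\rm loc}$, equation~\eqref{eq:plant} has a unique solution with $q\in H^1_{\rm loc}(\mathbb R_+;V)$ and $Z\in C(\mathbb R_+;\mathcal Z)$. For some $\sigma_0>0$,
\begin{multline}\label{eq:energy}
\nr{Z(t)}+\nr{\dot q}_{L^2(0,t;V)}\\
\le Ce^{\sigma_0t}\nr{Z_0}+C\int_0^te^{\sigma_0(t-u)}|F(u)|\,\dd u .
\end{multline}
It remains to give a meaning to $Y$. In the next two subsections, $|\arg s|\le3\pi/4$ and $r$ is large. Asymptotic statements are uniform in $\arg s$.

\subsection{The inertia seen from the tip}
Set $\nu_1=1/4$, $\nu_2=1/2$, $W=\operatorname{diag}(r^{-\nu_1/2},r^{-\nu_2/2})$, and $\nr p_r^2=\nr p_H^2+d(p,p)/r$. Introduce
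\begin{align*}
b_s(w,p)&=\ip wp_H+s^{-1}d(w,p)+b'_s(w,p),\\
b'_s(w,p)&=s^{-2}a(w,p)-\ip{(s^{-1}N_1+s^{-2}N_0)w}{p}_H .
\end{align*}
Since $|b'_s(w,p)|\le Cr^{-1}\nr w_r\nr p_r$, the form $b_s$ is uniformly bounded for $\nr\cdot_r$, and $|b_s(p,p)|\ge c\nr p_r^2$. By the Lax-Milgram lemma, each $\xi\in\mathbb C^2$ has a unique lift $D\xi\in V$ such that $\gamma D\xi=\xi$ and $b_s(D\xi,\cdot)=0$ on $\ker\gamma$. Define the matrix $M$ by
\[
\ip{M\xi}{\gamma p}=b_s(D\xi,p),\qquad p\in V .
\]
Both $D$ and $M$ are holomorphic in $s$.

\begin{lemma}\label{lem:M}
We have $\nr{D\xi}_H\asymp\nr{D\xi}_r\asymp|W\xi|$. The off-diagonal entries of $M$ are $O(1/r)$, and
\begin{equation}\label{eq:M}
M_{jj}=A_j+e^{-i\arg s}B_j+O(1/r),
\end{equation}
where $A_j=\nr{De_j}_H^2$ and $B_j=d(De_j,De_j)/r$ satisfy $A_j\asymp B_j\asymp r^{-\nu_j}$.
\end{lemma}

\textbf{Proof.} For $p=(f,g)\in V$, the Agmon, Poincar\'e, and interpolation inequalities give, in $L^2$ norms,
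\[
|f(l)|^2\le C\nr f^{3/2}\nr{f''}^{1/2},\qquad |g(l)|^2\le2\nr g\,\nr{g'} .
\]
With $A=\nr p_H^2$ and $B=d(p,p)/r$, it follows that
\begin{equation}\label{eq:trace}
|W\gamma p|^2\le C(A^{3/4}B^{1/4}+A^{1/2}B^{1/2}).
\end{equation}
Fix a smooth compactly supported $\chi$ with $\chi(0)=1$. Taking a multiple of $\chi(r^{\nu_j}(l-y))$ as $j$th component gives a lift of $\xi$ whose norm $\nr\cdot_r$ is at most $C|W\xi|$. Coercivity then yields $\nr{D\xi}_r\le C|W\xi|$. For $p=D\xi$ we thus have both $A+B\le C|W\xi|^2$ and~\eqref{eq:trace}, which force $A\asymp B\asymp|W\xi|^2$.

Formula~\eqref{eq:M} follows from $M_{jj}=b_s(De_j,De_j)$. Deleting $b'_s$ changes $D\xi$ by $O(|\xi|/r)$ in $\nr\cdot_r$, and hence changes $M$ by $O(1/r)$. It also decouples bending from twisting, which makes $M$ diagonal.
\qed

\subsection{Transfer functions}
The Laplace transform of~\eqref{eq:plant} is a variational equation for $\hat q$ that makes sense for every $s$. We attach to it the quantities $\hat X=(\hat q,s\hat q-q_0)$, $\hat v=\gamma(s\hat q-q_0)$, and $\hat Y=s\hat v-v_0-K_1\hat v-K_0\gamma\hat q$. Let $K=K_1/s+K_0/s^2$.

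\begin{lemma}\label{lem:tf}
The transformed equation has a unique solution, and
\[
\hat X=SZ_0+G\hat F,\quad \hat v=S'Z_0+G'\hat F,\quad \hat Y=QZ_0+P\hat F,
\]
with holomorphic operators that satisfy
\begin{gather*}
\nr S+\nr{S'}+\nr{G'}\le C/r,\qquad \nr{G\xi}\asymp|W\xi|/r,\\
\nr{W^{-1}Q}\le C,\qquad P=(I-K)(I+M)^{-1}.
\end{gather*}
For real $s$, moreover, $\nr{GQ}\ge cr^{-5/4}$.
\end{lemma}

\textbf{Proof.} With $w=s\hat q-q_0$, the equation is
\[
b_s(sw,p)=\ell(p)+\ip{\hat F-s\hat v+v_0}{\gamma p},
\]
where $\ell(p)=\ip{q_1+s^{-1}N_0q_0}{p}_H-s^{-1}a(q_0,p)$. Note that $|\ell(p)|\le C\nr{Z_0}\nr p_r$. Let $w_0\in\ker\gamma$ solve $b_s(w_0,\cdot)=\ell$ on $\ker\gamma$, and define $\xi_0$ by $\ip{\xi_0}{\gamma p}=\ell(p)-b_s(w_0,p)$. Coercivity and the choice $p=D\xi$ give $\nr{w_0}_r+|W^{-1}\xi_0|\le C\nr{Z_0}$. The equation is equivalent to $w=w_0/s+D\hat v$ together with
\begin{equation}\label{eq:acc}
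s\hat v-v_0=(I+M)^{-1}(\hat F+\xi_0-Mv_0).
\end{equation}
This gives $P$, as well as $G'=s^{-1}(I+M)^{-1}$, $G=(s^{-1}D,D)G'$, and
\[
QZ_0=P(\xi_0-Mv_0)-Kv_0-s^{-1}K_0\gamma q_0 .
\]
The stated bounds follow from Lemma~\ref{lem:M}, since $W^{\pm1}MW^{\mp1}\to0$ and $\nr p_H\le\nr{(p/s,p)}_{\mathcal H}\le C\nr p_r$.

For real $s$, take $Z_0=(0,De_1,0)$, so that $\nr{Z_0}^2=A_1$. The form $b_s-b'_s$ is Hermitian and $b_s(De_1,w_0)=0$. Hence $b_s(w_0,De_1)=O(1/r)$. The first components of $\xi_0$ and of $QZ_0=P\xi_0$ are therefore $A_1(1+o(1))$. Thus $\nr{GQZ_0}\ge cr^{-9/8}A_1\ge cr^{-5/4}\nr{Z_0}$.
\qed

\subsection{Well-posedness of the delayed loop}
From now on $R>\sigma_0$ is large enough for these lemmas to hold near $\Sigma$.

\begin{theorem}\label{th:wp}
For $Z_0\in\mathcal Z$ and $F\in L^1_{\rm loc}$, the function $v$ is locally absolutely continuous, and
\begin{equation}\label{eq:conv}
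X=\check SZ_0+\check G*F,\quad Y=\check QZ_0+F-(I-P)^\vee*F .
\end{equation}
For each constant $\tau>0$ and $U\in L^1_{\rm loc}$, the loop~\eqref{eq:plant}--\eqref{eq:loop} has a unique solution with $F\in L^1_{\rm loc}$.
\end{theorem}

\textbf{Proof.} By causality we may suppose that $F$ has compact support, and~\eqref{eq:energy} justifies the Laplace transform. Both $(I+M)^{-1}-I$ and $\xi_0-Mv_0$ are $O(r^{-1/8})$. By Lemma~\ref{lem:inv}, the right side of~\eqref{eq:acc} is the transform of a locally integrable function, which must be $\dot v$. The same lemma gives~\eqref{eq:conv}. Finally, $F$ on $(0,n\tau)$ determines $Y\in L^1(0,n\tau)$, and hence $F$ on $(0,(n+1)\tau)$.
\qed

\section{Stability Assessment}\label{sec:stab}

\subsection{High and low frequencies}
The exponents $\nu_1$ and $\nu_2$ differ, which allows us to diagonalize the loop.

\begin{lemma}\label{lem:diag}
For large $R$ and all sufficiently small $\delta$, the matrix $P$ has simple eigenvalues $z_j=1-\mu_j$ and spectral projections $\Pi_j=e_je_j^\top+O(r^{-3/4})$, holomorphic near $\Sigma$. On $\Sigma$, for every $T\ge0$,
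\begin{gather}
|\mu_j|\asymp r^{-\nu_j},\qquad |z_j|\le e^{-cr^{-\nu_j}},\label{eq:z}\\
|Ts+\mu_j|\ge c(Tr+r^{-\nu_j}).\label{eq:sector}
\end{gather}
The operators $E_j=G\Pi_jQ$ satisfy $\nr{E_j}\le Cr^{-1-\nu_j}$, and $\nr{G'\Pi_jQ}\le Cr^{-1-\nu_j/2}$. For large real $s$, $\nr{E_1}\ge cr^{-5/4}$. Finally, for all sufficiently small $\tau>0$ and $s\in\Gamma$,
\begin{equation}\label{eq:den}
|e^{s\tau}-z_j|\ge c\big(\min(1,\tau r)+r^{-\nu_j}\big).
\end{equation}
\end{lemma}

\textbf{Proof.} The matrix $I-P=(M+K)(I+M)^{-1}$ has diagonal entries $M_{jj}(1+o(1))$, whose distance is of order $r^{-1/4}$. Its other entries are $O(1/r)$. This gives $\mu_j=M_{jj}(1+o(1))$ and the claim on $\Pi_j$.

By~\eqref{eq:M}, $\re\mu_j\ge c|\mu_j|$ on $\Sigma$, with $c$ independent of small $\delta$. Hence~\eqref{eq:z} holds, and we can require $|\arg\mu_j|\le\pi/2-2\delta$. The angle between $s$ and $\mu_j$ is then at most $\pi-\delta$, which proves~\eqref{eq:sector}. The operator bounds follow from Lemma~\ref{lem:tf}, from $\nr{W\Pi_j}+\nr{\Pi_jW}\le Cr^{-\nu_j/2}$, and from $E_1=GQ-E_2$.

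Fix a small $\varepsilon>0$. If $\tau r\le\varepsilon$, then $|e^{s\tau}-1-s\tau|\le\varepsilon\tau r$, and~\eqref{eq:den} follows from~\eqref{eq:sector}. If $\tau r>\varepsilon$ and $\tau$ is small, then $s$ lies on a ray. In that case $|e^{s\tau}|\le e^{-\varepsilon\sin\delta}$, while $|\mu_j|\le C(\tau/\varepsilon)^{\nu_j}$ is small.
\qed

\begin{lemma}\label{lem:low}
Under Assumption~\ref{as}, and after decreasing $\delta$, the transformed equation with $\hat F=\varphi\hat Y+\hat U$ is uniquely solvable for $s$ near $\Omega$ and $\varphi\in\mathbb C$ near $1$. The map $(Z_0,\hat U)\mapsto(\hat X,\hat v,\hat Y)$ is uniformly bounded and holomorphic in $(s,\varphi)$.
\end{lemma}

\textbf{Proof.} The equation has the left side
\[
\mathfrak a_s(\hat q,p)+(1-\varphi)\ip{(s^2-sK_1-K_0)\gamma\hat q}{\gamma p},
\]
and its right side is polynomial in $(s,\varphi)$. For $\re s\ge0$, the form $\mathfrak a_s$ is a compact perturbation of the coercive form $sd+a$. It is invertible by Assumption~\ref{as} and the Fredholm alternative. Invertibility persists near the compact set where $r\le R$, $\re s\ge0$, and $\varphi=1$.
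\qed

The numbers $R$, $\delta$, and $\lambda$ are now fixed.

\subsection{Constant delays}
Let $\mathcal T_\tau(t)\in\mathcal L(\mathcal Z,\mathcal H)$ map $Z_0$ to $X(t)$ when $U=0$.

\begin{theorem}\label{th:const}
Under Assumption~\ref{as}, there are $\tau_0,c,C>0$ such that the following holds for every constant $\tau\in(0,\tau_0]$. For $Z_0\in\mathcal Z$, $U\in L^\infty_{\rm loc}$, and $t\ge0$,
\begin{equation}\label{eq:iss}
\nr{X(t)}\le C\Big(e^{-\lambda t}+\frac{\tau}{1+t}\Big)\nr{Z_0}+C\nr U_{L^\infty(0,t)} .
\end{equation}
For $t\ge1$, the store velocity $v$ obeys the same bound with $\sqrt{\tau/t}$ in place of $\tau/(1+t)$. Moreover, for all $n\ge n_0(\tau)$,
\begin{equation}\label{eq:lower}
\sup_{n\tau<t\le(n+1)\tau}\nr{\mathcal T_\tau(t)}\ge c/n .
\end{equation}
In particular, $\limsup_{t\to\infty}t\nr{\mathcal T_\tau(t)}\asymp\tau$, and the loop is not exponentially stable.
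\end{theorem}

\textbf{Proof.} Write $t=n\tau+\theta$ with $0<\theta\le\tau$, and take $\tau_0\le1/2$.

\emph{Step 1: an exact splitting.} Iterating~\eqref{eq:loop} and~\eqref{eq:conv} gives
\begin{equation}\label{eq:steps}
\mathcal T_\tau(t)=\check S(t)+\sum_{j=1}^2\sum_{k=1}^n(z_j^{k-1}E_j)^\vee(t-k\tau).
\end{equation}
On $\Gamma$ we sum the geometric series:
\begin{equation}\label{eq:geom}
\sum_{k=1}^ne^{s(t-k\tau)}z_j^{k-1}=\frac{e^{st}-e^{s\theta}z_j^n}{e^{s\tau}-z_j}.
\end{equation}
The total coefficient of $e^{st}$ is $S_\tau=S+\sum_jE_j/(e^{s\tau}-z_j)$, the closed-loop transfer function from $Z_0$ to $\hat X$. It is bounded on $\Gamma$ by~\eqref{eq:den}. By Lemma~\ref{lem:low} with $\varphi=e^{-s\tau}$, it extends from the arc to a bounded holomorphic function on $\Omega$. Both bounds are uniform in $\tau$. Cauchy's theorem gives
\begin{multline}\label{eq:split}
\mathcal T_\tau(t)=\frac1{2\pi i}\int_{\Gamma_-}e^{st}S_\tau\,\dd s\\
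-\sum_j\frac1{2\pi i}\int_\Gamma\frac{e^{s\theta}z_j^nE_j}{e^{s\tau}-z_j}\,\dd s .
\end{multline}

\emph{Step 2: $t\ge1$.} The first integral in~\eqref{eq:split} is $O(e^{-\lambda t})$. The second integrand has norm at most
\begin{equation}\label{eq:echo}
Ce^{-cnr^{-\nu_j}}r^{-1-\nu_j}\Big(1+\frac1{\tau r}\Big).
\end{equation}
By~\eqref{eq:gamma}, the rays contribute at most $Cn^{-1}(1+\tau^{-1}n^{-1/\nu_j})$. This is $O(1/n)$, because $n\tau\ge t/2\ge1/2$. On the arc the denominator is bounded below, so the contribution is $O(e^{-cn})$. Thus $\nr{\mathcal T_\tau(t)}\le C(e^{-\lambda t}+\tau/t)$.

For $v$, replace $S,G$ by $S',G'$. The power in~\eqref{eq:echo} becomes $r^{-1-\nu_j/2}$, and $1/n$ becomes $n^{-1/2}$.

\emph{Step 3: $t\le1$.} The term $\check S(t)$ is bounded by Lemma~\ref{lem:inv}. If $n\ge1$, move the arc to the radius $R/t$ in the other terms of~\eqref{eq:steps}. There $|e^{s(t-k\tau)}|\le e^R$ and $\sum_k|z_j|^{k-1}\nr{E_j}\le C/r$, so the arc contributes $O(1)$.

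On the rays use~\eqref{eq:geom}. The term with $e^{st}$ is at most $Ce^{-ctr}/r$, and the other is bounded by~\eqref{eq:echo}. Since $e^{-cnr^{-\nu_j}}r^{-\nu_j}\le C/n$, their integrals over $r\ge R/t$ add up to at most
\[
C+\frac Cn+\frac{C}{n\tau}\int_{R/t}^\infty\frac{\dd r}{r^2}\le C .
\]

\emph{Step 4: disturbances.} For $Z_0=0$ we have $X=\mathcal G_\tau*U$, where $\mathcal G_\tau(t)=\sum_{k=0}^n(GP^k)^\vee(t-k\tau)$. As in Step~1,
\[
2\pi i\,\mathcal G_\tau(t)=\int_{\Gamma_-}e^{st}G_\tau\,\dd s-\sum_j\int_\Gamma\frac{e^{s\theta}z_j^{n+1}G\Pi_j}{e^{s\tau}-z_j}\,\dd s .
\]
Here $G_\tau$ is uniformly bounded on $\Omega$. On $\Gamma$ it equals $\sum_je^{s\tau}G\Pi_j/(e^{s\tau}-z_j)=O(r^{-1/2})$. The norm of the first term in $L^1(\mathbb R_+)$ is therefore at most $\int_{\Gamma_-}\nr{G_\tau}\,|\re s|^{-1}|\dd s|\le C$. For the second term, we have on $\Gamma$
\[
\int_0^\tau|e^{s\theta}|\,\dd\theta\le\frac{C\min(1,\tau r)}r,\qquad \sum_{n\ge0}|z_j|^{n}\le Cr^{\nu_j}.
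\]
By~\eqref{eq:den}, its $L^1$ norm is at most $C\sum_j\int_\Gamma r^{\nu_j-2}|\dd s|\le C$. This proves~\eqref{eq:iss}. Only the bound $\nr G\le C/r$ was used, so the argument also applies to $v$.

\emph{Step 5: the lower bound.} Fix $\tau$, and let $\mathcal E_n=(GP^{n-1}Q)^\vee$. For $n\ge2$, \eqref{eq:z} gives $|z_j|^{n-1}\le Cr/n^2$, and hence
\begin{equation}\label{eq:rem}
\int_\Gamma|e^{s\tau}||z_j|^{n-1}|\dd s|\le C_\tau n^{-2}.
\end{equation}
Insert in~\eqref{eq:split} the identity
\[
-\frac{z_j^n}{e^{s\tau}-z_j}=z_j^{n-1}-\frac{e^{s\tau}z_j^{n-1}}{e^{s\tau}-z_j}.
\]
It follows that $\nr{\mathcal T_\tau(n\tau+\theta)-\mathcal E_n(\theta)}\le C_\tau n^{-2}$ for $0<\theta\le\tau$. For $\theta\ge\tau$, \eqref{eq:rem} gives $\nr{\mathcal E_n(\theta)}\le C_\tau n^{-2}e^{R\theta}$. Taking the Laplace transform of $\mathcal E_n$ at $s=n^4\ge2R$, we obtain
\[
s\nr{GP^{n-1}Q}\le\sup_{0<\theta\le\tau}\nr{\mathcal T_\tau(n\tau+\theta)}+C_\tau n^{-2}.
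\]
At this point $|\mu_1|\le C/n$, so $|z_1|^{n-1}\ge c$ for large $n$. The left side is thus at least $s(c\nr{E_1}-\nr{E_2})\ge c/n-C/n^2$, with constants independent of $\tau$. This proves~\eqref{eq:lower}.
\qed

Since $\mathcal G_\tau$ is integrable, $X(t)\to0$ whenever $U$ is bounded and tends to zero. The embedding of $V$ in $C[0,l]^2$ carries the upper bounds over to both displacements, uniformly along the span.

\subsection{Destabilizing time-varying delays}
For $h>0$ and $0<\vartheta<1$, consider the $h$-periodic delay
\begin{equation}\label{eq:tau}
\tau(t)=2h+t-h\psi(t/h),
\end{equation}
where $\psi$ is one of the following maps.
\begin{itemize}
\item[(a)] The flow at time $\varepsilon\in(0,1]$ of the equation $\dot u=-\sin(\pi u)\sin(\pi(u-\vartheta))$. Then $\tau$ is analytic, $|\tau-2h|\le\varepsilon h$, and $|\dot\tau|\le e^{\pi\varepsilon}-1$.
\item[(b)] The map $\psi(u)=\lfloor u\rfloor+\vartheta$. Then~\eqref{eq:loop} is a sample-and-hold controller with period $h$ and latency $(2-\vartheta)h$.
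\end{itemize}

\begin{theorem}\label{th:jitter}
For every wing and all gains as in Section~\ref{sec:model}, there is $\vartheta_0\in(0,1)$ with the following property. Fix $\vartheta\in(0,\vartheta_0]$ and any $\psi$ as in (a) or (b). For all sufficiently small $h$, the loop~\eqref{eq:plant}--\eqref{eq:loop} with the delay~\eqref{eq:tau} and $U=0$ has a real solution on $\mathbb R$, with locally bounded $F$ and $X\not\equiv0$, such that
\[
X(t+h)=-e^{\sigma h}X(t),\qquad\sigma\asymp h^{-3/4}.
\]
\end{theorem}

\textbf{Proof.} \emph{Step 1: reduction to one period.} We use the time $u=t/h$, and let $2Rh\le x\le1$. Extend $F\in L^8(0,1;\mathbb R^2)$ by $F(u+1)=-e^xF(u)$. Since $x/h\ge2R>\sigma_0$, \eqref{eq:energy} shows that the response to this force, applied from time $-\infty$, is well defined. It has the same multiplier $-e^x$. Summing~\eqref{eq:conv} over past periods gives $Y=F-\mathcal KF$, where
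\begin{align*}
(\mathcal KF)(u)&=\int_0^1\kappa(u')F(u-u')\,\dd u',\\
\kappa(u)&=\frac h{2\pi i}\int_\Gamma\frac{e^{shu}(I-P(s))}{1+e^{sh-x}}\,\dd s .
\end{align*}
The kernel is real. As $\psi$ maps $(0,1)$ into itself and commutes with integer translations, \eqref{eq:loop} reduces to
\begin{equation}\label{eq:floq}
e^{2x}F=(F-\mathcal KF)\circ\psi\quad\text{on }(0,1).
\end{equation}

\emph{Step 2: smoothing.} The denominator in $\kappa$ is bounded away from zero. Indeed, $\re e^{sh-x}>0$ if $hr\le1$, and $|e^{sh-x}|\le e^{-\sin\delta}$ otherwise. Since $\nr{I-P}\le Cr^{-1/4}$,
\[
\nr{\kappa(u)}+u\nr{\kappa'(u)}\le Ch^{1/4}u^{-3/4},\qquad0<u\le1 .
\]
Extend $\kappa$ by zero. Its $L^{8/7}$ norm is $O(h^{1/4})$. For $0<\eta\le1$, the $L^{8/7}$ norm of $\kappa(\cdot+\eta)-\kappa$ is $O(h^{1/4}\eta^{1/8})$: use the bound on $\kappa$ within distance $\eta$ of the endpoints, and the bound on $\kappa'$ elsewhere. H\"older's inequality gives
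\begin{equation}\label{eq:holder}
\nr{\mathcal KF}_{C^{1/8}[0,1]}\le Ch^{1/4}\nr F_{L^8(0,1)} .
\end{equation}
The same bounds hold for $\partial_x\kappa$, so $\mathcal K$ is continuous in $x$ in this operator norm.

\emph{Step 3: square waves.} For $F$ equal to a constant $\xi$ on $(0,1)$, write $\mathcal KF=\Lambda(u)\xi$. The entries of $I-P$ other than the $(1,1)$ entry are $O(r^{-1/2})$. The corresponding entries of $\kappa$ are $O(h^{1/2}u^{-1/2})$, and those of $\Lambda$ are $O(h^{1/2})$.

Expand the antiperiodic function $e^{-xu}F(u)$ in a Fourier series. With $\zeta_m=x+i\pi m$, we obtain
\[
\Lambda(u)=(1+e^{-x})\sum_{m\ \rm odd}\frac{(I-P)(\zeta_m/h)}{\zeta_m}\,e^{\zeta_mu}.
\]
The series converges absolutely, so the identity holds at every $u$. As $x\to0$, $\arg\zeta_m\to\pm\pi/2$ uniformly in $m$. By~\eqref{eq:M}, at $u=0$ the $(1,1)$ entry of the $m$th term has real part
\[
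-\frac{B_1(\zeta_m/h)}{\pi|m|}(1+o(1))\le-ch^{1/4}|m|^{-5/4}
\]
when $x$ and $h$ are small. Hence $\Lambda_{11}(0)\le-ch^{1/4}$. By~\eqref{eq:holder}, there are $\vartheta_0,c_0,C_0>0$, independent of small $x$ and $h$, such that
\begin{equation}\label{eq:sign}
-C_0\le h^{-1/4}\Lambda_{11}(\vartheta)\le-c_0,\qquad0<\vartheta\le\vartheta_0 .
\end{equation}

\emph{Step 4: solution of~\eqref{eq:floq}.} Define the weight
\[
\varpi(u)=\left|\frac{\sin\pi(u-\vartheta)}{\sin\pi u}\right|^{1/9},\qquad0<u<1 .
\]
In case (a), the derivative of $\log\varpi$ along the flow is the negative constant $-\pi\sin(\pi\vartheta)/9$. In case (b), $\varpi\circ\psi=0$. In both cases, composition with $\psi$ is a strict contraction on the Banach space $\mathcal B$ of continuous functions $(0,1)\to\mathbb R^2$ bounded by a multiple of $\varpi$, with the weighted supremum norm. Furthermore, $\mathcal B$ embeds in $L^8$, and $|u-\vartheta|^{1/8}\le C_\vartheta\varpi(u)$.

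We seek $F=\xi+\tilde F$ with $\xi\in\mathbb R^2$ and $\tilde F\in\mathcal B$. Equation~\eqref{eq:floq} holds if
\begin{gather*}
e^{2x}\tilde F-\tilde F\circ\psi=-[\mathcal KF-(\mathcal KF)(\vartheta)]\circ\psi,\\
(e^{2x}-1)\xi+(\mathcal KF)(\vartheta)=0 .
\end{gather*}
For small $h$, \eqref{eq:holder} and a Neumann series solve the first equation. The solution is linear in $\xi$, continuous in $x$, and satisfies $\nr{\tilde F}_{\mathcal B}\le C_\psi h^{1/4}|\xi|$.

Now put $e^{2x}-1=\beta h^{1/4}$ with $c_0/2\le\beta\le2C_0$. For small $h$, this $x$ is small and exceeds $2Rh$. The second equation, divided by $h^{1/4}$, is a real $2\times2$ system for $\xi$ with determinant
\[
\beta\big(\beta+h^{-1/4}\Lambda_{11}(\vartheta)\big)+O_\psi(h^{1/4}).
\]
By~\eqref{eq:sign}, this continuous function of $\beta$ is negative at $c_0/2$ and positive at $2C_0$. At one of its zeros we obtain a solution $F\ne0$, with $\sigma=x/h\asymp h^{-3/4}$. By~\eqref{eq:plant}, $X\not\equiv0$.

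The command $Y$ is continuous on $(0,1)$, so the samples in case (b) are defined. Finally, the iterates $\psi^k(u)$ tend to $\vartheta$. Iterating~\eqref{eq:floq} therefore gives $F=-\sum_{k\ge1}e^{-2kx}(\mathcal KF)\circ\psi^k$, which is bounded.
\qed

For $t\ge0$, this solution also solves the initial value problem with an empty delay line and a bounded $U$ supported in $[0,3h]$. Hence no ISS estimate can hold. Yet under Assumption~\ref{as}, Theorem~\ref{th:const} applies to every frozen value of~\eqref{eq:tau} once $3h\le\tau_0$.

\subsection{Recovery by a first-order lag}
We now filter the command before it is delayed:
\begin{equation}\label{eq:lag}
T\dot Y_f+Y_f=Y,\qquad F(t)=Y_f(t-\tau(t))+U(t),
\end{equation}
with $Y_f=0$ for $t\le0$.

\begin{theorem}\label{th:lag}
Under Assumption~\ref{as}, there are $T_0,c_*,C>0$ such that the following holds for $0<T\le T_0$ and every measurable $\tau:\mathbb R_+\to[0,c_*T]$. For $Z_0\in\mathcal Z$ and $U\in L^\infty_{\rm loc}$, the loop~\eqref{eq:plant}, \eqref{eq:lag} has a unique solution, and
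\[
\nr{Z(t)}\le\frac CT\,e^{-\lambda t/2}\nr{Z_0}+C\nr U_{L^\infty(0,t)} .
\]
\end{theorem}

\textbf{Proof.} Set $\Theta=T\dot Y_f$ and $(\Delta\Theta)(t)=-T^{-1}\int_{t-\tau(t)}^t\Theta(u)\,\dd u$. Then $F=Y_f+\tilde U$ with $\tilde U=U+\Delta\Theta$. For a given $\tilde U\in L^1_{\rm loc}$, this undelayed loop is a Volterra equation by~\eqref{eq:conv}. Its transfer functions are given by
\[
\hat Y_f=\sum_j\frac{\Pi_j\big(QZ_0+z_j\widehat{\tilde U}\big)}{Ts+\mu_j}.
\]
They are holomorphic on $\Sigma$ by~\eqref{eq:sector}. Lemma~\ref{lem:low} with $\varphi=1/(1+Ts)$ extends them to $\Omega$, with bounds uniform in small $T$. We estimate their kernels on $\Gamma_-$ for $t\ge1$, and by Lemma~\ref{lem:inv} for $t\le1$. Let $L^1_\lambda$ denote $L^1(\mathbb R_+)$ with the weight $e^{\lambda t/2}$.

By~\eqref{eq:sector}, the transfer functions from $Z_0$ and from $\tilde U$ to $Z$ are $O(1/(Tr))$. Their kernels are thus $O(T^{-1}e^{-\lambda t})$. The second one is also $O(r^{-1/2})$, so its kernel is bounded in $L^1$ uniformly in $T$. The transfer function from $Z_0$ to $\Theta$ is $O(r^{-1/8})$, so the free response $\Theta_0$ satisfies $\nr{\Theta_0}_{L^1_\lambda}\le C\nr{Z_0}$.

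The transfer function from $\tilde U$ to $\Theta$ is $\Xi=\Xi_1+\Xi_2$, with $\Xi_j=Tsz_j\Pi_j/(Ts+\mu_j)$. It is uniformly bounded, so $\nr{\check\Xi(t)}\le Ce^{-\lambda t}$ for $t\ge1$. With $r_j=T^{-1/(1+\nu_j)}\ge1$, Lemma~\ref{lem:diag} gives
\[
\nr{\Xi_j}\le Cr/r_j,\qquad\nr{\Xi_j-e_je_j^\top}\le C(r_j/r)^{1/4}.
\]
Consequently, for $t\le1$,
\[
\nr{\check\Xi_j(t)}\le Ct^{-1}\min\big((r_jt)^{-1},(r_jt)^{1/4}\big),
\]
and the integral of the right side over $t>0$ does not depend on $r_j$. Hence $\mathcal J\tilde U=\tilde U+\check\Xi*\tilde U$ defines a causal operator bounded on $L^1_\lambda$ and on $L^\infty$, uniformly in $T$.

The delayed loop is equivalent to $\Theta=\Theta_0+\mathcal J(U+\Delta\Theta)$. For $c_*\le1$ and small $T_0$, the causal operator $\Delta$ has norm at most $2c_*$ on both spaces. Choose $c_*$ so that $\nr{\mathcal J\Delta}\le1/2$ on both. This gives existence and uniqueness. It also gives $\nr{\tilde U}_{L^1_\lambda}\le C\nr{Z_0}$ when $U=0$, and $\nr{\tilde U}_{L^\infty(0,t)}\le C\nr U_{L^\infty(0,t)}$ when $Z_0=0$. The bounds on the kernels for $Z$ and superposition finish the proof.
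\qed

\section{Conclusion}\label{sec:concl}
The effect of a delay on the exact cancellation of the store inertia depends on how the delay varies. Both behaviors come from~\eqref{eq:M}. The term $A_j$ is an added inertia that the controller does not cancel. It keeps the eigenvalues of the loop gain inside the unit disc at high frequency, so a stable loop tolerates small constant delays, with the sharp decay $\tau/t$. The term $B_j$ is a phase lag, which a suitable small modulation of the delay turns into exponential growth. If the undelayed loop is stable, a fast first-order lag that is still slow compared with the delay removes both the algebraic tail and this instability. Errors in $m_s$ and $J_s$, and unequal constant delays in the two inputs, have not been treated here.

\end{document}
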